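# The Worst-case Error of the Common Information Dynamic Program in Zero-sum Stochastic Games with Perfect Recall on One Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite zero-sum stochastic games with asymmetric information are studied in the model of Kartik and Nayyar. When such a game has no value, their min-max dynamic program returns a lower bound $v$ on the upper value $s$. This paper determines how large the error can be when the maximizer has perfect recall and the total cost lies in $[0,1]$. Let $T$ be the horizon, let $A$ bound the maximizer's number of actions, and let $\rho$ bound the conditional probability of each increment of common information. It is shown that the binary relative entropy satisfies $D(s\|v)\le\rho(T-1)\ln A$. Matching games are then constructed. As $T,A\to\infty$ with $\rho T\ln A$ tending to a positive finite limit, this inequality and the known ordering are the only constraints on the lower value, the upper value and the outputs of the two dynamic programs. For all $T\ge3$ and $A\ge2$, the worst-case error has order $\min\{1,\sqrt{\rho T\ln A}\}$. If the maximizer has two actions and its private information takes at most $k\ge2$ values, the order is $\min\{1,\sqrt{\rho T},\rho T\sqrt k\}$. If the maximizer lacks perfect recall, the error can be close to one for every $\rho$.

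## 1 Introduction

A system under attack is often defended by controllers that have limited memory or cannot pool their observations. Such a defender is a player with imperfect recall. The attacker, on the other hand, should be assumed to remember what it has seen and done. The resulting zero-sum game need not have a value in behavioral strategies. The quantity that matters to the defender is then the upper value, the smallest expected cost that it can guarantee.

Kartik and Nayyar [1] analyze such games through an expanded game $\mathscr G_e$, in which past decision rules are disclosed to both sides. Dynamic programs over the common information belief compute the lower and upper values of $\mathscr G_e$. These are related to the values of the original game $\mathscr G$ by

$$S^l(\mathscr G)\le S^l(\mathscr G_e)\le S^u(\mathscr G_e)\le S^u(\mathscr G).\tag{1}$$

If $\mathscr G$ has a value, the four numbers coincide. Otherwise (1) tells the defender only that it cannot do better than $S^u(\mathscr G_e)$. It gives no cost that the defender can guarantee.

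We ask how far (1) can be improved when the attacker has perfect recall. The answer depends on the noise in the common observations. We prove one further inequality, which bounds $S^u(\mathscr G)$ from above in terms of $S^u(\mathscr G_e)$. Our main result is a construction showing that, for long horizons and many actions, nothing more is true: every quadruple allowed by (1) and the new inequality is approached by actual games.

### 1.1 Related Work

1. *Common information dynamic programs:* The information model comes from decentralized control [2], and the expanded game builds on [3]. Kartik, Nayyar and Mitra [4] extend (1) to competing teams. They also prove that $S^u(\mathscr G_e)=S^u(\mathscr G)$ when the belief update does not involve the maximizer's decision rules. Sokota et al. [5] study the failure of *strategies* to carry over from games with disclosed decision rules to games with perfect recall. Our concern is the error in the *values*.

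2. *Min-max values without perfect recall:* These were studied in [6, 7]; see [8] for recent complexity results. Asking a player the same question twice in order to discourage randomization is a familiar device in this literature (see, for example, [9]). We use it too.

3. *Purification and sparse strategies:* Diffuse observations can replace randomization [10, 11]. In matrix games, sampling gives sparse near-optimal strategies [12, 13], and discrepancy theory gives better rates in low dimension [14, 15, 16]. Sampled trees are used for planning in [17]. Our upper bounds apply these ideas along the tree of common information, together with the exponential moment method [18].

4. *Ingredients of the main construction:* We use random codebooks, as in rate distortion theory [19]. We also use a martingale that moves between two curves, like the suspense-optimal martingales of Ely, Frankel and Kamenica [20]. Theirs spends variance at a constant rate, and ours spends relative entropy at a constant rate.

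The closest works are [1] and [4]. They identify cases in which the dynamic program is exact. We are not aware of a published sharp estimate of its error outside those cases.

### 1.2 Contributions

In items 1–3, the maximizer has perfect recall and the total cost lies in $[0,1]$.

1. We bound the error of the min-max dynamic program in relative entropy. The bound does not depend on the number of states or observations, or on the minimizer's actions or memory (Theorem 1).
2. We determine the set of attainable quadruples in (1) in the limit $T,A\to\infty$, $\rho T\ln A\to\tau\in(0,\infty)$. In this limit the entropy bound is sharp, including its constant (Theorem 2).
3. We determine the worst-case error up to absolute constants for all $T\ge3$, $A\ge2$ and $\rho$. We do the same for two actions and bounded private information (Theorem 3).
4. We show that the maximizer's perfect recall cannot be dropped (Proposition 1).

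### 1.3 Notation

We write $X_{1:t}$ for $(X_1,\dots,X_t)$, $U^{1:2}$ for $(U^1,U^2)$, and $[n]$ for $\{1,\dots,n\}$. The binary relative entropy is

$$D(s\|v)=s\ln\frac sv+(1-s)\ln\frac{1-s}{1-v},$$

with the usual conventions at the boundary. The relation $f\asymp g$ means that $f/g$ lies between two positive absolute constants.

### 1.4 Organization

Section 2 describes the model. Section 3 gives the error bounds, and Section 4 gives the games that match them. Section 5 concludes. The proofs are in the appendices.

## 2 Problem Formulation

We use the model of [1]. At times $t=1,\dots,T$, player $i\in\{1,2\}$ takes an action $U_t^i$. The state and the observations satisfy

$$X_{t+1}=f_t(X_t,U_t^{1:2},W_t^s),\qquad Y_t^i=h_t^i(X_t,U_{t-1}^{1:2},W_t^i).$$

All variables take finitely many values. The initial state and the noises are mutually independent. The total cost $L$ is a sum over $t$ of functions of $(X_t,U_t^{1:2})$. Player 1 minimizes its expectation and player 2 maximizes it.

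### 2.1 Information Structure

Player $i$ knows a subcollection $I_t^i=(C_t,P_t^i)$ of $\{Y_{1:t}^{1:2},U_{1:t-1}^{1:2}\}$. Here $C_t$ is common information and $P_t^i$ is private. As in [1], there are fixed maps $\zeta_{t+1}$ and $\xi^i_{t+1}$ such that

$$C_{t+1}=(C_t,Z_{t+1}),\quad Z_{t+1}=\zeta_{t+1}(P_t^{1:2},U_t^{1:2},Y_{t+1}^{1:2}),\quad P_{t+1}^i=\xi_{t+1}^i(P_t^i,U_t^i,Y_{t+1}^i).$$

Player $i$ has *perfect recall* if $I_{t+1}^i$ always contains $I_t^i$ and $U_t^i$.

**Definition 1.** Let $0<\rho\le1$. A game is *$\rho$-noisy* if

$$\mathbb P(Z_{t+1}=z\mid X_t,P_t^{1:2},U_t^{1:2})\le\rho\qquad\text{for all }z\text{ and all }t<T.$$

The class $\mathfrak G(T,A,\rho)$ consists of the $\rho$-noisy games of horizon $T$ in which $L\in[0,1]$ on every possible play, and player 2 has perfect recall and at most $A$ actions at each time.

Every game is 1-noisy. The common observations may depend on the state and the actions, and may be relevant to the cost. No recall assumption is made on player 1.

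### 2.2 Strategies and Values

A behavioral strategy $g^i$ assigns a distribution over actions to each time $t$ and each realization of $I_t^i$. With $J(g^1,g^2)=\mathbb E^{g^1,g^2}[L]$, the upper and lower values are

$$S^u(\mathscr G)=\inf_{g^1}\sup_{g^2}J(g^1,g^2),\qquad S^l(\mathscr G)=\sup_{g^2}\inf_{g^1}J(g^1,g^2).$$

A *prescription* $\gamma_t^i$ maps $P_t^i$ to a distribution over actions. In the expanded game $\mathscr G_e$, each side chooses its prescription knowing $C_t$ and all earlier prescriptions.

We use the dynamic programs of [1] in unnormalized form. For a sequence $\gamma$ of prescriptions of both players, let $\mathbb P^\gamma$ be the law of play when these prescriptions are applied regardless of the common information. Take $Z_{T+1}$ to be constant, and set

$$
\begin{aligned}
\hat V^u_{T+1}(c,\gamma)&=\mathbb E^\gamma[L\,\mathbf 1\{C_{T+1}=c\}],\\
\hat V^u_t(c,\gamma)&=\inf_{\gamma_t^1}\sup_{\gamma_t^2}\sum_z\hat V^u_{t+1}\big((c,z),(\gamma,\gamma_t^{1:2})\big).
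\end{aligned}\tag{2}
$$

Define $\hat V^l_t$ in the same way with the infimum and supremum exchanged.

Let $V_t^u$ be the value function of [1], and let $\pi_t$ be the belief determined by $(c,\gamma)$. By backward induction, $\hat V_t^u(c,\gamma)$ equals $\mathbb P^\gamma(C_t=c)V_t^u(\pi_t)$ plus the expected cost incurred before time $t$ on the event $\{C_t=c\}$. The same holds for $\hat V_t^l$. Theorem 2 of [1] therefore reads

$$S^u(\mathscr G_e)=\sum_c\hat V_1^u(c),\qquad S^l(\mathscr G_e)=\sum_c\hat V_1^l(c).\tag{3}$$

Theorem 1 of [1] is the chain (1). Our objective is to determine the worst case of the *error* $S^u(\mathscr G)-S^u(\mathscr G_e)$.

## 3 Game $\mathscr G_a$ with Announcements and the Error Bounds

We first identify what the min-max program computes. In the game $\mathscr G_a$, player 1 may run a public lottery at each time, after the observations arrive and before the actions are taken. The lottery has finitely many outcomes. Its law is part of player 1's strategy and may depend only on $C_t$ and on earlier outcomes. The outcome becomes common information.

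**Lemma 1.** *If player 2 has perfect recall, then $S^u(\mathscr G_e)=S^u(\mathscr G_a)$.*

*Proof.* See Appendix A. ∎

The proof uses vectors of guarantees, in the manner of Aumann and Maschler [21]. By Lemma 1, the error is what player 1 loses by having no public lottery. Noise in the common observations is a partial substitute for one.

**Theorem 1.** *Let $\mathscr G\in\mathfrak G(T,A,\rho)$.*

*(i) We have*
$$D\big(S^u(\mathscr G)\,\|\,S^u(\mathscr G_e)\big)\le\rho(T-1)\ln A.\tag{4}$$
*In particular, the error is at most $\sqrt{\rho(T-1)(\ln A)/2}$.*

*(ii) If each $P_t^2$ takes at most $k$ values, the error is at most $C\rho(T-1)\sqrt{kA}$, where $C$ is an absolute constant.*

*Proof.* See Appendix B. ∎

**Remark 1.** The proof does not use convexity of player 1's set of prescriptions. It therefore also covers a team, in the sense of [4], playing against a single maximizer with perfect recall. Exchanging the players gives the corresponding statement for lower values when player 1 has perfect recall.

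## 4 Games That Attain the Bounds

In all the games below, the state records the whole history and the cost is charged at the last time. The observation $Y_t^1=R_t$ is common information and is uniform on a set of size $m$, independently of the past. The games are therefore $(1/m)$-noisy. In Sections 4.1 and 4.2, player 1 knows only the common information, and its actions are not observed. In particular, it does not remember them.

### 4.1 The Attainable Values

Let $\mathcal V(T,A,\rho)$ be the set of quadruples

$$\big(S^l(\mathscr G),\,S^l(\mathscr G_e),\,S^u(\mathscr G_e),\,S^u(\mathscr G)\big),\qquad\mathscr G\in\mathfrak G(T,A,\rho).$$

**Theorem 2.** *Suppose that $T\to\infty$, $A\to\infty$ and $\rho T\ln A\to\tau\in(0,\infty)$. Then $\mathcal V(T,A,\rho)$ converges in Hausdorff distance to*

$$\mathcal R_\tau=\{(a_1,a_2,v,s):\ 0\le a_1\le a_2\le v\le s\le1,\ \ D(s\|v)\le\tau\}.$$

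*Proof.* See Appendix E. ∎

Two points of $\mathcal R_\tau$ illustrate the result. At $(e^{-\tau},e^{-\tau},e^{-\tau},1)$, the two dynamic programs agree, yet player 1 can guarantee nothing. The point $(0,0,1,1)$ belongs to $\mathcal R_\tau$ for every $\tau$. Thus noise can make the min-max program accurate in games that are as far as possible from having a value.

We now describe the main part of the construction. Inequality (4) suggests that player 2 can tilt the law of play by a relative entropy of $\rho\ln A$ at each stage. To attain the bound, we make it spend this amount at every stage and on every path. We also make the total likelihood ratio depend only on whether the final cost is 0 or 1. A two-state chain meets both requirements.

For $0<v<s<1$, let $\theta=\frac{s(1-v)}{v(1-s)}>1$. Call the pair $(v,s)$ *regular* if

$$\theta\ln\theta\ne(\theta-1)\big(1+(\theta-1)v\big).$$

For each $\theta$, this excludes only one $v$, so regular pairs are dense.

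**Lemma 2.** *Let $(v,s)$ be regular and let $h=D(s\|v)$. For every $N$, there are two $N$-step Markov chains on $\{0,1\}$ with a common initial state $e_0$ and the following properties. Write $\mu_t^e$ and $\hat\mu_t^e$ for their probabilities of switching out of state $e$ at step $t$.*

1. *The chains end in state 1 with probabilities $v$ and $s$, respectively.*
2. *$D(\hat\mu_t^e\|\mu_t^e)=h/N$ for all $t$ and $e$.*
3. *All $\mu_t^e$ and $\hat\mu_t^e$ are $\Theta(1/N)$, with constants depending only on $(v,s)$.*

*Proof.* See Appendix C. ∎

**Definition 2 (Game $\mathscr H$).** Fix a regular pair $(v,s)$ and a number $h'>h$. Set $n=N^2$ and $m=\lceil N\ln A/h'\rceil$. Choose sets $\Lambda_t^e\subseteq\mathbb Z_n$ of size $\lceil n\mu_t^e\rceil$. The game has horizon $N+2$.

1. At each time $t\le N$, player 2 privately observes a fresh codebook of $A$ independent uniform words in $\mathbb Z_n^m$. It chooses the index of one word, which we denote by $\omega_t$.
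2. At time $t+1$, after seeing $R_{t+1}\in[m]$, player 1 chooses $x_t\in\mathbb Z_n$.
3. A hidden bit starts at $E_0=e_0$. It switches at step $t$ exactly when
$$\omega_t(R_{t+1})+x_t\in\Lambda_t^{E_{t-1}}.$$
4. At time $N+2$, player 1 chooses $\hat x\in\mathbb Z_n^N$. The cost is
$$L^0=\mathbf 1\{E_N=1\ \text{ or }\ \hat x\ne x_{1:N}\}.$$

With a public lottery, player 1 can make the hidden bit follow, approximately, the first chain of Lemma 2. Without one, the final test forces it to be predictable. Player 2 then uses the codebooks to make the bit follow, approximately, the second chain.

**Lemma 3.** *As $N,A\to\infty$, with $(v,s)$ and $h'$ fixed,*

$$S^l(\mathscr H)=S^l(\mathscr H_e)=S^u(\mathscr H_e)=v+o(1),\qquad S^u(\mathscr H)\ge s-o(1).$$

*Proof.* See Appendix D. ∎

**Remark 2.** The proof of Lemma 3 is unchanged if player 2 observes the entire history. If, in addition, player 1 remembered its own actions, this would be a game of the type in [1, Section 5] with the roles exchanged, and the error would be zero. Thus (4) is asymptotically attained when the only departure from that model is that the less informed player forgets its actions.

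### 4.2 The Worst-case Error for Finite Parameters

Let $\Delta(T,A,\rho)$ be the supremum of the error over $\mathfrak G(T,A,\rho)$. Let $\Delta_k(T,A,\rho)$ be the supremum over those games in which each $P_t^2$ takes at most $k$ values.

**Theorem 3.** *For all $T\ge3$, $A\ge2$, $k\ge2$ and $0<\rho\le1$,*

$$\Delta(T,A,\rho)\asymp\min\{1,\sqrt{\rho T\ln A}\},\qquad\Delta_k(T,2,\rho)\asymp\min\{1,\sqrt{\rho T},\rho T\sqrt k\}.$$

*The lower bounds hold with a player 1 that has two actions and no private information.*

*Proof.* See Appendix F. ∎

By [4], the error vanishes when player 2 has perfect recall and no private information. By Theorem 3, one private bit is enough for a constant error once $T\ge\max\{3,1/\rho\}$.

### 4.3 The Role of Perfect Recall

**Proposition 1.** *For every $M\ge2$ and every $\rho\in(0,1]$, there is a $\rho$-noisy game with $T=2$ and $L\in\{0,1\}$ such that*

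$$S^u(\mathscr G_e)\le1/M,\qquad S^u(\mathscr G)\ge1-1/M.$$

*In this game player 1 has perfect recall, and player 2 has $M^2$ actions but forgets its first action.*

*Proof.* See Appendix E. ∎

## 5 Conclusion

For games with total cost in $[0,1]$ and a maximizer with perfect recall, we bounded the error of the min-max dynamic program in terms of the horizon, the maximizer's number of actions and the noise in the common information. We constructed games showing that this bound and the ordering of [1] describe all attainable values in the limit of Theorem 2. That construction needs both $T$ and $A$ to grow, and it uses large state and observation spaces. For fixed $A$ we obtained the order of the worst-case error, but not its exact constant.

## Appendix A. Proof of Lemma 1

Put $I_{T+1}^2=(I_T^2,U_T^2)$. A *node* at time $t$ is a pair $(c,\gamma_{1:t-1}^1)$. A prescription $\gamma_t^1$ and an increment $z$ determine a child node at time $t+1$.

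At a given node, let $i$ range over the realizations of $I_t^2$ with common part $c$. By perfect recall, $i$ records player 2's earlier information and actions. Let $w(i)$ be the probability that $I_t^2=i$ when player 1 applies $\gamma_{1:t-1}^1$ and player 2 plays the actions recorded in $i$.

Let $\mathrm{ch}(i,u,z)$ be the set of realizations of $I_{t+1}^2$ that record $i$, the action $u$ and the increment $z$. For every $\gamma_t^1$ and $u$,

$$\sum_z\sum_{j\in\mathrm{ch}(i,u,z)}w(j)=w(i),\tag{5}$$

where $w(j)$ is computed at the corresponding child node.

We define *plans* $\sigma$ and their vectors $b_\sigma$ by backward recursion. At time $T+1$ there is one plan. Its vector is $b(i)=\mathbb E[L\mathbf 1\{I_{T+1}^2=i\}]$, computed under the law that defines $w(i)$. At time $t\le T$, an *elementary plan* consists of a prescription $\gamma_t^1$ and a plan $\sigma_z$ at each resulting child. Its vector is

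$$b_\sigma(i)=\max_u\sum_z\sum_{j\in\mathrm{ch}(i,u,z)}b_{\sigma_z}(j).\tag{6}$$

A *plan* is a finite lottery over elementary plans, and its vector is the corresponding average. A plan is *plain* if all its lotteries, at all depths, are degenerate. By (5), the vectors at a node form a bounded convex set. If $L\in[0,1]$, then $0\le b_\sigma\le w$.

A plan at each initial node is a strategy of player 1 in $\mathscr G_a$. If these plans are plain, it is a strategy in $\mathscr G$. Since player 2 has perfect recall, the recursion above is the backward induction for its best response. The best response value is thus $\sum_i b_\sigma(i)$, summed also over the initial nodes.

Given $\gamma_{1:t-1}^2$, let $r(i)$ be the product of the probabilities that these prescriptions give to the actions recorded in $i$. We claim that

$$\hat V_t^u(c,\gamma)=\inf_\sigma\sum_ir(i)b_\sigma(i).\tag{7}$$

At time $T+1$ this holds because player 2's choices contribute the same factor $r(i)$ to the probability of every play consistent with $i$. If (7) holds at time $t+1$, then (2) gives

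$$\hat V_t^u(c,\gamma)=\inf_{\gamma_t^1}\sup_{\gamma_t^2}\inf_{(\sigma_z)}\sum_ir(i)\sum_u\gamma_t^2(i;u)\sum_z\sum_{j\in\mathrm{ch}(i,u,z)}b_{\sigma_z}(j).$$

Here we identify $i$ with its private part. The expression is bilinear in $\gamma_t^2$ and $(b_{\sigma_z})_z$. The first ranges over a compact convex set and the second over a bounded convex set. The minimax theorem lets us exchange the inner supremum and infimum.

The supremum over $\gamma_t^2$ can then be taken separately for each $i$, which produces (6). We obtain the infimum in (7) over elementary plans. Allowing lotteries does not change the infimum of a linear function, so (7) holds at time $t$.

At $t=1$ we have $r\equiv1$. The lemma follows from (3). ∎

## Appendix B. Proof of Theorem 1

We keep the notation of Appendix A. We discard realizations with $w(i)=0$ and write $\bar b_\sigma(i)=b_\sigma(i)/w(i)\in[0,1]$.

Consider an elementary plan $\sigma=(\gamma_t^1,(\sigma_z)_z)$ at a time $t<T$. For a plan $\sigma'$ at the child $z$, define

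$$m_z^{iu}=\frac{\sum_{j\in\mathrm{ch}(i,u,z)}w(j)}{w(i)},\qquad Q_z^{iu}(\sigma')=\frac{\sum_{j\in\mathrm{ch}(i,u,z)}b_{\sigma'}(j)}{\sum_{j\in\mathrm{ch}(i,u,z)}w(j)},$$

with $Q_z^{iu}=0$ when $m_z^{iu}=0$. Otherwise $Q_z^{iu}(\sigma')$ is an average of the numbers $\bar b_{\sigma'}(j)$, with weights that do not depend on $\sigma'$. By (5), Definition 1 and (6),

$$\sum_zm_z^{iu}=1,\qquad m_z^{iu}\le\rho,\qquad\bar b_\sigma(i)=\max_u\sum_zm_z^{iu}Q_z^{iu}(\sigma_z).\tag{8}$$

### B.1 Proof of Part (i)

Fix $\lambda>0$. Set $\phi(x)=1+(e^\lambda-1)x$ and $\tau_t=\rho(T-t)\ln A$.

**Claim.** *For every plan $\sigma$ at a time $t\le T$, there is a finitely supported random plain plan $\chi$ at the same node such that*

$$\mathbb E\,e^{\lambda\bar b_\chi(i)}\le e^{\tau_t}\phi(\bar b_\sigma(i))\qquad\text{for all }i.\tag{9}$$

*Proof.* Since $\phi$ is affine, it suffices to treat elementary plans and then mix the resulting random plans. At time $T$, an elementary plan is plain, and (9) follows from $e^{\lambda x}\le\phi(x)$ on $[0,1]$.

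Let $t<T$. For each $z$, draw $\chi_z$ from the law that the induction hypothesis gives for $\sigma_z$, independently across $z$. Put $\chi=(\gamma_t^1,(\chi_z)_z)$. Fix $i$ and $u$, and drop them from the notation. By convexity of the exponential and the induction hypothesis,

$$\mathbb E\,e^{\lambda Q_z(\chi_z)}\le e^{\tau_{t+1}}\phi(Q_z(\sigma_z)).$$

Let $B_u=\sum_zm_zQ_z(\chi_z)$. Then

$$
\begin{aligned}
\mathbb E\,e^{\lambda B_u/\rho}
&=\prod_z\mathbb E\Big[\big(e^{\lambda Q_z(\chi_z)}\big)^{m_z/\rho}\Big]\\
&\le\prod_z\big(e^{\tau_{t+1}}\phi(Q_z(\sigma_z))\big)^{m_z/\rho}\\
&\le\big(e^{\tau_{t+1}}\phi(\bar b_\sigma(i))\big)^{1/\rho}.
\end{aligned}
$$

The first inequality is Jensen's, which applies because $m_z/\rho\le1$. The second follows from the weighted arithmetic-geometric mean inequality and (8).

Since $\bar b_\chi(i)=\max_uB_u$ and $\rho\le1$,

$$\mathbb E\,e^{\lambda\bar b_\chi(i)}\le\Big(\sum_u\mathbb E\,e^{\lambda B_u/\rho}\Big)^\rho\le A^\rho e^{\tau_{t+1}}\phi(\bar b_\sigma(i)).$$

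This is (9). ∎

Write $s=S^u(\mathscr G)$ and $v=S^u(\mathscr G_e)$. Apply the claim at each initial node. The initial weights $w(i)$ sum to one, and every realization of $\chi$ satisfies $\sum_iw(i)\bar b_\chi(i)\ge s$. Hence

$$e^{\lambda s}\le\sum_iw(i)\,\mathbb E\,e^{\lambda\bar b_\chi(i)}\le e^{\tau_1}\phi\Big(\sum_ib_\sigma(i)\Big).$$

Taking the infimum over $\sigma$ and using Lemma 1 gives

$$\lambda s-\ln(1-v+ve^\lambda)\le\tau_1.$$

Because $s\ge v$, the supremum of the left side over $\lambda>0$ is $D(s\|v)$. This proves (4). The bound on the error follows from Pinsker's inequality $D(s\|v)\ge2(s-v)^2$. ∎

### B.2 Proof of Part (ii)

We use the following theorem of Ambrus and Bozzai [16, Theorem 1.5]. There is an absolute constant $C$ such that, whenever $V_1,\dots,V_n\subseteq[-1,1]^d$ and $0\in\sum_z\operatorname{conv}V_z$, one can select $v_z\in V_z$ with $\|\sum_zv_z\|_\infty\le C\sqrt d$.

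Put $\delta=C\rho\sqrt{kA}$. We show that for every plan $\sigma$ at time $t\le T$, there is a finitely supported random plain plan $\chi$ with

$$\mathbb E\,\bar b_\chi(i)\le\bar b_\sigma(i)+(T-t)\delta\qquad\text{for all }i.$$

As before, it suffices to treat elementary plans, and the case $t=T$ is immediate.

For $t<T$, take the random plans $\chi_z$ given by induction. For each $z$, consider the random vector with coordinates

$$m_z^{iu}\big(Q_z^{iu}(\chi_z)-\mathbb EQ_z^{iu}(\chi_z)\big),$$

indexed by the at most $kA$ pairs $(i,u)$. It has mean zero and entries in $[-\rho,\rho]$. By the cited theorem, there are realizations $\chi_z'$ such that, for all $(i,u)$,

$$\sum_zm_z^{iu}Q_z^{iu}(\chi_z')\le\sum_zm_z^{iu}\,\mathbb EQ_z^{iu}(\chi_z)+\delta\le\bar b_\sigma(i)+(T-t)\delta.$$

By (8), the plain plan $(\gamma_t^1,(\chi_z')_z)$ completes the induction. Summing with the initial weights and applying Lemma 1 proves part (ii). ∎

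## Appendix C. Proof of Lemma 2

For $p\in[0,1]$, define

$$\phi(p)=1+(\theta-1)p,\qquad q(p)=\frac{\theta p}{\phi(p)},\qquad H(p)=D(q(p)\|p)=q(p)\ln\theta-\ln\phi(p).$$

Then $q(v)=s$, $H(v)=h$ and $H(0)=H(1)=0$. Also,

$$H'(p)=\frac{\theta\ln\theta-(\theta-1)\phi(p)}{\phi(p)^2}.$$

The numerator is strictly decreasing, positive at 0 and negative at 1. So $H'$ has a single zero $p^*$, at which $H$ is maximal. Regularity means that $v\ne p^*$, and hence $h<H(p^*)$.

For $t=0,\dots,N$, let $p_t^0<p^*<p_t^1$ be the two solutions of

$$H(p)=h(1-t/N).$$

As $t$ grows, $p_t^0$ decreases to 0 and $p_t^1$ increases to 1. Choose $e_0$ with $p_0^{e_0}=v$, and set

$$\mu_t^e=\frac{|p_t^e-p_{t-1}^e|}{p_t^1-p_t^0}.$$

For the chain $(E_t)$ with these switching probabilities, $p_t:=p_t^{E_t}$ is a martingale. This chain therefore ends in state 1 with probability $v$.

On $[0,p_0^0]\cup[p_0^1,1]$, the function $|H'|$ is bounded above and away from zero. Moreover, $p_t^1-p_t^0\ge p_0^1-p_0^0>0$. Hence $\mu_t^e=\Theta(1/N)$.

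Obtain the second chain by multiplying each transition probability by $\phi(p_t)/\phi(p_{t-1})$. The results are transition probabilities because $\phi$ is affine and $p_t$ is a martingale. The factors lie in $[1/\theta,\theta]$, which gives property 3. They telescope along a path, so the second chain ends in state 1 with probability $v\phi(1)/\phi(v)=s$. This gives property 1.

Let $\hat{\mathbb E}$ denote expectation over one step of the second chain, from either state at step $t-1$. Since $\phi(p)q(p)=\theta p$, we have $\hat{\mathbb E}\,q(p_t)=q(p_{t-1})$. Using $\ln\phi=q\ln\theta-H$, we get

$$D(\hat\mu_t^e\|\mu_t^e)=\hat{\mathbb E}\ln\frac{\phi(p_t)}{\phi(p_{t-1})}=H(p_{t-1})-\hat{\mathbb E}H(p_t)=\frac hN.$$

This is property 2. ∎

## Appendix D. Proof of Lemma 3

All estimates below are uniform in $t$, $e$ and player 1's strategy. Put $\bar\mu_t^e=|\Lambda_t^e|/n=\mu_t^e+O(N^{-2})$. Let $\bar v$ be the probability that the chain with switching probabilities $\bar\mu_t^e$ ends in state 1. A step-by-step coupling gives $\bar v=v+O(1/N)$.

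### D.1 The Three Smaller Values

Suppose player 2 always chooses the first word. Then the sums $\omega_t(R_{t+1})+x_t$ are independent and uniform, whatever player 1 does. Hence $S^l(\mathscr H)\ge\bar v$.

In $\mathscr H_a$, let player 1 draw $x_t$ uniformly by public lottery at time $t+1$, and read $\hat x$ from the recorded outcomes. Each draw comes after the choice of $\omega_t$, so the sums are again independent and uniform. Lemma 1 gives $S^u(\mathscr H_e)\le\bar v$. By (1), the three smaller values all equal $\bar v$.

### D.2 A Response for Player 2

Fix a strategy of player 1 in $\mathscr H$. Let $x_t^*=x_t^*(R_{1:t+1})$ be a most likely value of $x_t$. Let $E^*$ be the process obtained from the rule for $E$ by replacing each $x_t$ with $x_t^*$.

At time $t$, player 2 knows $e=E_{t-1}^*$ and the vector $x_t^*(R_{1:t},\cdot)\in\mathbb Z_n^m$. It adds this vector to each word of its codebook and counts the entries that lie in $\Lambda_t^e$. It chooses the first word whose count equals

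$$K=\lceil m\hat\mu_t^e\rceil.$$

If there is no such word, it chooses the first word of the codebook.

From now on, condition on the entire sequence $R$. The shifted codebooks are then independent and uniform, and they are independent of player 1's actions. Given the earlier codebooks, the $A$ counts at time $t$ are independent with law $\mathrm{Bin}(m,\bar\mu_t^e)$.

We have $K=\Theta(\ln A)$ and $K/m=\hat\mu_t^e+o(1/N)$, because $m/N\to\infty$. The function $N\,D(a/N\,\|\,a'/N)$ converges to $a\ln(a/a')-a+a'$ uniformly on compact subsets of $(0,\infty)^2$. Properties 2 and 3 of Lemma 2 therefore give

$$D(K/m\,\|\,\bar\mu_t^e)=\frac{h+o(1)}N.$$

By the standard Stirling bound on binomial coefficients,

$$\mathbb P\big(\mathrm{Bin}(m,\bar\mu_t^e)=K\big)\ge\frac{e^{-mD(K/m\|\bar\mu_t^e)}}{\sqrt{8K}}=A^{-h/h'+o(1)}.$$

Since $h<h'$, the probability $\varepsilon$ that none of the words $2,\dots,A$ has count $K$ is $o(1)$. This event is independent of the first word. The expected count of the chosen word thus differs from $K$ by at most $\varepsilon(K+m\bar\mu_t^e)=o(m/N)$.

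The choice depends only on the counts, so the entries of the chosen shifted word are exchangeable. Hence

$$\eta_t:=\omega_t(R_{t+1})+x_t^*$$

lies in $\Lambda_t^e$ with conditional probability $\hat\mu_t^e+o(1/N)$. Coupling $E^*$ with the second chain of Lemma 2 gives

$$\mathbb P(E_N^*=1\mid R)=s+o(1).\tag{10}$$

For the same reason, the conditional law of $\eta_t$ is constant on $\Lambda_t^e$ and constant on its complement. So for every $\delta\in\mathbb Z_n$, the conditional probability that $\eta_t+\delta\in\Lambda_t^e$ is at most

$$\hat\mu_t^e+o(1/N)+\frac{\bar\mu_t^e}{1-\bar\mu_t^e}=O(1/N).\tag{11}$$

### D.3 Randomization Does Not Help Player 1

Given $R$, the variables $x_1,\dots,x_N,\hat x$ are independent. Condition also on $\hat x$, and suppose that it differs from $x_{1:N}^*$ in $j$ places. A value other than $x_t^*$ has probability at most $1/2$. Hence $x_{1:N}=\hat x$ with probability at most $2^{-j}$.

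On this event, $E$ and $E^*$ can first separate only at one of these $j$ places. Separation at step $t$ requires that $\eta_t$ or $\eta_t+x_t-x_t^*$ lie in $\Lambda_t^{E_{t-1}^*}$. By (11), the processes separate with conditional probability $O(j/N)$. Since $j2^{-j}\le1$, equation (10) gives

$$\mathbb P(L^0=0)\le\mathbb P(E_N^*=0)+\mathbb P(x_{1:N}=\hat x,\ E_N\ne E_N^*)\le1-s+o(1).$$

Thus $S^u(\mathscr H)\ge s-o(1)$. ∎

## Appendix E. Proofs of Theorem 2 and Proposition 1

### E.1 Separating the Three Smaller Values

Fix $0\le\alpha\le\beta\le1$ and an integer $M\ge2$. Let $\mathscr G$ be $\mathscr H$ followed by two more stages, so that $T=N+4$. The common observations $R_t$ continue.

At time $T-1$, player 1 chooses $y\in[M^2]$ and player 2 chooses a set $F\subset[M^2]$ of size $M$. At time $T$, they choose $y'$ and $F'$ of the same kinds. The cost is $L=L^0L'$, where

$$L'=1-\mathbf 1\{y=y'\}\big[(1-\beta)\mathbf 1\{y\notin F\}+(\beta-\alpha)\mathbf 1\{y\notin F'\}\big]\in[\alpha,1].$$

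**Claim.** *Each coordinate of the quadruple of $\mathscr G$ is within $1/M$ of the corresponding coordinate of*

$$\big(\alpha\bar v,\ \beta\bar v,\ \bar v,\ S^u(\mathscr H)\big).\tag{12}$$

*Proof.* We use two facts. Each holds for $F'$ as well as for $F$.

(a) Suppose $F$ consists of the $M$ most likely values of $y$ given $C_{T-1}$. Every other value has probability at most $1/M$. Given $C_{T-1}$, the action $y$ is independent of $(L^0,R_T,y')$. So the event $\{y=y'\notin F\}$ has probability at most $1/M$, conditionally on $C_{T-1}$ and $L^0$.

(b) Suppose the rule that selects $F$ is fixed. If $y=y'$ is a constant, then averaging over the $M^2$ possible constants replaces $\mathbf 1\{y\in F\}$ by $1/M$.

*Upper value.* Against any strategy, player 2 can use a best response in $\mathscr H$ and then choose both sets as in (a). Also $L\le L^0$. Hence

$$(1-1/M)S^u(\mathscr H)\le S^u(\mathscr G)\le S^u(\mathscr H).$$

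*Lower value.* Since $L\ge\alpha L^0$, we have $S^l(\mathscr G)\ge\alpha\bar v$. Against any strategy, player 1 can use a best response in $\mathscr H$ and then play a constant $y=y'$. In that case

$$L'=\alpha+(1-\beta)\mathbf 1\{y\in F\}+(\beta-\alpha)\mathbf 1\{y\in F'\}.$$

By (b), some constant gives an expected cost of at most $(\alpha+1/M)\bar v$.

*Expanded game.* Fix $(c,\gamma)$ at time $T-1$, and let $\psi=\mathbb E^\gamma[L^0\mathbf 1\{C_{T-1}=c\}]$. In the min-max recursion, both sets are chosen after the law of $y$. By (a),

$$(1-1/M)\psi\le\hat V_{T-1}^u(c,\gamma)\le\psi.$$

In the max-min recursion, the rule for $F$ is chosen before the law of $y$, and the rule for $F'$ after it. Player 2 can apply (a) to $F'$, and $L'\ge\beta-\mathbf 1\{y=y'\notin F'\}$. Player 1 can apply (b) to $F$, and $L'\le\beta+\mathbf 1\{y\in F\}$ when $y=y'$. Therefore

$$\max\{0,\beta-1/M\}\,\psi\le\hat V_{T-1}^l(c,\gamma)\le(\beta+1/M)\psi.$$

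Summing $\psi$ over $R_{T-1}$ gives the terminal function of (2) for $\mathscr H$. The operations in (2) are monotone and commute with multiplication by nonnegative constants. The two displayed bounds thus carry over to $S^u(\mathscr G_e)$ and $S^l(\mathscr G_e)$, with $\bar v$ in place of $\psi$. ∎

### E.2 Proof of Theorem 2

The function $D$ is lower semicontinuous. By (1) and Theorem 1, every limit point of attainable quadruples lies in $\mathcal R_\tau$. By compactness, it remains to show that the distance to $\mathcal V(T,A,\rho)$ tends to zero from each point of a dense subset of $\mathcal R_\tau$.

The set $\{(v,s):v\le s,\ D(s\|v)\le\tau\}$ is convex and has nonempty interior. So the points $(\alpha v,\beta v,v,s)$ with $0\le\alpha\le\beta\le1$, $(v,s)$ regular and $h=D(s\|v)<\tau$ are dense in $\mathcal R_\tau$. Fix such a point, and choose $h'\in(h,\tau)$.

Take $N=T-4$, and let $M\to\infty$ slowly enough that $\binom{M^2}M\le A$. Since $\rho m\to\tau/h'>1$, the game of Section E.1 eventually belongs to $\mathfrak G(T,A,\rho)$. By (12), its first three values tend to $\alpha v$, $\beta v$ and $v$.

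For the fourth value, apply Theorem 1 to $\mathscr H$:

$$D\big(S^u(\mathscr H)\,\|\,\bar v\big)\le\frac{(N+1)\ln A}m=h'+o(1).$$

Together with Lemma 3 and (12), this shows that every limit point $s'$ of $S^u(\mathscr G)$ satisfies $s'\ge s$ and $D(s'\|v)\le h'$. The function $D(\cdot\|v)$ is continuous and strictly increasing on $[v,1]$. So all such $s'$ are arbitrarily close to $s$ when $h'$ is close enough to $h$. The distance from the chosen point to $\mathcal V(T,A,\rho)$ therefore tends to zero. ∎

### E.3 Proof of Proposition 1

Use only the two added stages, with $L^0=1$, $\alpha=0$, $\beta=1$ and $m=\lceil1/\rho\rceil$. The argument of Section E.1 shows that the lower value is at most $1/M$, while the lower value of the expanded game is at least $1-1/M$. Exchanging the players and replacing $L$ by $1-L$ gives the required game. ∎

## Appendix F. Proof of Theorem 3

The upper bounds follow from Theorem 1 and $L\in[0,1]$. We prove the lower bounds with one family of games.

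### F.1 A Short List of Sign Vectors

For every $\ell\ge1$, there is a list of vectors in $\{\pm1\}^\ell$ such that a uniformly chosen member $y$ satisfies

$$\mathbb E|\langle y,x\rangle|\ge\sqrt\ell/16\qquad\text{for all }x\in\{\pm1\}^\ell.\tag{13}$$

For $\ell=1$, a single vector suffices. For $\ell\ge2$, draw $128\ell$ independent uniform vectors. For a fixed $x$ and a uniform $y$, we have $\mathbb E\langle y,x\rangle^2=\ell$ and $\mathbb E\langle y,x\rangle^4\le3\ell^2$. The Paley–Zygmund inequality gives $\mathbb P(|\langle y,x\rangle|\ge\sqrt\ell/2)\ge3/16$.

By Hoeffding's inequality, the fraction of the list with this property is below $1/8$ with probability at most $e^{-\ell}$. Since $2^\ell e^{-\ell}<1$, some list has a fraction of at least $1/8$ for every $x$. That list satisfies (13).

### F.2 The Game

Fix integers $d,\ell\ge1$ with $2^d\le A$. Let $R_t$ be uniform on a set of size $m=\max\{d\ell,\lceil1/\rho\rceil\}$ that contains $[d]\times[\ell]$. There are $N=\lfloor T/3\rfloor$ rounds of three stages each. In any remaining stages the players have no choices. A round proceeds as follows.

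1. Player 2 privately observes a fresh uniform member $y$ of the list, and chooses $u\in\{\pm1\}^d$.
2. Player 1 chooses $x\in\{\pm1\}$.
3. Player 1 chooses $x'\in\{\pm1\}$.

After the round, $(y,u)$ becomes common information. Thus player 2 has perfect recall, and its private information takes at most $2^d$ times as many values as there are members of the list.

A round is *active* if the common observation at its second stage is a pair $(p,q)\in[d]\times[\ell]$. If no round is active, then $L=0$. Otherwise the first active round determines the cost:

$$L=\mathbf 1\{x\ne x'\ \text{ or }\ x=u_py_q\}.$$

Let $\kappa$ be the probability that some round is active. Using $N\ge T/5$ and $\lceil1/\rho\rceil\le2/\rho$, we get

$$\kappa=1-(1-d\ell/m)^N\ge(1-e^{-1})\min\{1,Nd\ell/m\}\ge\tfrac1{16}\min\{1,\rho Td\ell\}.$$

In the game with announcements, player 1 can draw a fair sign publicly at the second stage of each round and use it for both $x$ and $x'$. Lemma 1 gives $S^u(\mathscr G_e)\le\kappa/2$.

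Now fix a strategy of player 1 in $\mathscr G$, and condition on the common information at the first stage of a round. Let $x_{pq}^*$ be a most likely value of $x$ if the next observation is $(p,q)$. With probability $1/3$, player 2 sets $u_p=\operatorname{sign}\sum_qy_qx_{pq}^*$ for every $p$, breaking ties arbitrarily. Otherwise it chooses $u$ uniformly.

Let $\nu_{pq}=\mathbb P(u_py_q=x_{pq}^*)$. Then $\nu_{pq}\le2/3$. By (13), the average of $\nu_{pq}$ over $(p,q)$ is at least $\frac12+\frac1{96\sqrt\ell}$.

Suppose this is the first active round and its observation is $(p,q)$. Given the common information at the third stage, $x$, $x'$ and $(y,u)$ are independent. If $x'=x_{pq}^*$, then $L=0$ has probability at most $1-\nu_{pq}$. If $x'=-x_{pq}^*$, it has probability at most $\nu_{pq}/2\le1-\nu_{pq}$. Hence

$$S^u(\mathscr G)\ge\kappa\Big(\frac12+\frac1{96\sqrt\ell}\Big),$$

and so

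$$S^u(\mathscr G)-S^u(\mathscr G_e)\ge\frac{\min\{1,\rho Td\ell\}}{1536\sqrt\ell}.\tag{14}$$

### F.3 Choice of Parameters

For $\Delta(T,A,\rho)$, take $d=\lfloor\log_2A\rfloor$ and $\ell=\lceil1/(\rho Td)\rceil$. The numerator in (14) is 1, and $\ell\le\max\{1,2/(\rho Td)\}$. The error is therefore at least an absolute constant times $\min\{1,\sqrt{\rho T\ln A}\}$.

For $\Delta_k(T,2,\rho)$, take $d=1$ and

$$\ell=\min\big\{\lceil1/(\rho T)\rceil,\ \max\{1,\lfloor k/256\rfloor\}\big\}.$$

Player 2's private information takes at most 2 values if $\ell=1$, and at most $256\ell\le k$ values otherwise. If $\ell=\lceil1/(\rho T)\rceil$, then (14) is at least a constant times $\min\{1,\sqrt{\rho T}\}$. If not, then $\rho T\ell<1$ and $\ell\ge k/512$, so (14) is at least a constant times $\rho T\sqrt k$. ∎
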